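\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\HF}{\operatorname{HF}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Zar}{\operatorname{Zar}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\renewcommand{\leq}{\leqslant}
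\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Fast kernel approximation forces algebraic structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Altschuler and Parrilo showed that smooth kernels have approximations of very low rank over algebraic varieties. We prove the converse. Suppose that the Gaussian kernel can be approximated over a compact set with the rank that a variety of dimension $k$ and degree $D$ would need. Then the set lies on a variety of dimension $k$ and degree at most $D$, apart from a subset of Hausdorff dimension at most $k-1$. No regularity of the set is assumed, and the rate, the degree, and the size of the exceptional set are all sharp. In particular, the rank over any compact topological $k$-manifold, divided by the rank over a flat $k$-ball, converges as the precision grows. The limit is the degree of the manifold if it is algebraic, and infinity otherwise. We also prove a version at a single precision, with polynomial bounds: if the kernel matrix of a well-spread point cloud has few large eigenvalues, then most of the points are close to a variety with equations of low degree. The main tool is an amplification inequality that turns a little numerical independence among low-degree polynomials into a great deal of it among high-degree polynomials.
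\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K$ be a kernel and $\cX$ a compact subset of the unit ball $\B^d\subset\R^d$. The \emph{$\eps$-rank} of $K$ over $\cX$ is
\[
\rank_\eps(K,\cX)=\min\Big\{r \;:\; \sup_{x,y\in\cX}|K(x,y)-\langle\phi(x),\psi(y)\rangle|\leq\eps \text{ for some } \phi,\psi:\cX\to\R^r\Big\}.
\]
It governs the cost of every algorithm that replaces $K$ by finitely many features. One would therefore like to know which domains make it small.

Consider the Gaussian kernel $e^{-\|x-y\|^2/2}$ and put $L=\log(1/\eps)$. Accuracy $\eps$ is reached by polynomials of degree $n\sim L/\log L$. The known rates depend on the structure of the domain.
\begin{itemize}
\item \underline{Unstructured domains} have rank $O(n^d)$, by counting monomials.
\item \underline{Manifolds} of dimension $k$ have rank $L^{O(k)}$, provided that the derivatives of all orders of an atlas obey strong bounds~\cite{ABRW}.
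\item \underline{Varieties} of dimension $k$ and degree $D$ have rank
\begin{equation}\label{eq:variety-rate}
\rank_\eps(K,\cX)=O(D\,n^k).
\end{equation}
This is the high-precision theorem of Altschuler and Parrilo~\cite[Theorem 3.1]{AP}, with its smoothness parameters set to $\alpha=e^{O(L)}$ and $\beta=1/L$.
\end{itemize}

\paragraph*{Key issue: these conditions are only sufficient.} The thesis of~\cite{AP} is that global algebraic structure is a resource for kernel approximation, distinct from local differentiable structure. Upper bounds alone cannot show this. The rate~\eqref{eq:variety-rate} could conceivably hold on every sufficiently regular $k$-dimensional set, or on fractals of dimension below $k$, with varieties being merely the case that is easy to analyze.

\paragraph*{Is algebraic structure necessary?} This leads to the inverse problem:
\begin{center}
\emph{If a kernel can be approximated over $\cX$ as efficiently as over a variety,\\ must $\cX$ lie on a variety?}
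\end{center}
For exact ranks of polynomial kernels, the question is settled by the Hilbert polynomial. For $\eps$-ranks it is not. On a transcendental curve all monomials can be linearly independent, and yet all but a vanishing fraction of these dimensions can be invisible at precision $\eps$.

\subsection{Contribution: low rank forces algebraic structure}\label{ssec:cont}

We show that the answer is yes, both in the limit and at finite precision.

\begin{theorem}[Informal version of main results]\label{thm:informal}
Let $K$ be the Gaussian kernel, $n= L/\log L$, and $1\leq k<d$.
\begin{itemize}
\item \underline{Exact structure (Theorem~\ref{thm:main}).} Let $\cX$ be any compact set. If
\[
\rank_\eps(K,\cX)\leq (D+o(1))\,\frac{n^k}{k!}
\]
along some sequence $\eps\to0$, then $\cX$ lies on a variety of dimension $k$ and degree at most $D$, apart from a set of Hausdorff dimension at most $k-1$.
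\item \underline{Approximate structure (Theorem~\ref{thm:finite}).} Let $\mu$ be a distribution, possibly a finite point cloud, that is more than $(k-1)$-dimensional down to scale $n^{-O(D)}$, where $D\ll n$. If for one small $\eps$ the kernel has at most $Dn^k$ eigenvalues above $\eps$, then all but $n^{-\Omega(1)}$ of the mass is within distance $n^{-\Omega(1)}$ of a $k$-dimensional variety with equations of degree $O(D)$.
\end{itemize}
\end{theorem}

\paragraph*{Remarks.}
\begin{description}
\item \emph{The leading constant is an integer or infinite.} If $\cX$ is a compact topological $k$-manifold, then by Corollary~\ref{cor:dichotomy},
\[
\lim_{\eps\to0}\frac{\rank_\eps(K,\cX)}{\rank_\eps(K,\B^k)}=
\begin{cases}\deg V & \text{if the Zariski closure $V$ of $\cX$ has dimension $k$,}\\ \infty&\text{otherwise.}\end{cases}
\]
Volume, curvature, reach, and bandwidth do not affect the limit. The same law holds for the eigenvalues of the kernel with respect to a data distribution (Theorem~\ref{thm:weyl}).

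\item \emph{The first result is sharp.} Varieties attain the degree bound. The exceptional set can have dimension exactly $k-1$. The hypothesis cannot be weakened by any factor tending to infinity, even for analytic curves. See \S\ref{ssec:ex-analytic}.

\item \emph{Differentiable structure is no substitute.} A transcendental manifold with an entire parameterization loses an unbounded factor against~\eqref{eq:variety-rate}, though at most $O(\log L)^k$. A manifold that is only $C^\infty$ can lose nearly everything: there is a $C^\infty$ curve in $\R^d$ over which the rank is $L^{d-o(1)}$. See \S\ref{ssec:ex-smooth}.

\item \emph{Other kernels.} The results hold for a class of analytic translation-invariant kernels that contains both running examples of~\cite{AP}, the Gaussian and Cauchy kernels. For the Cauchy kernel the bandwidth has to be large. This is unavoidable, since at a fixed bandwidth every analytic $k$-dimensional patch has rank $O(L^k)$, as varieties do.
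\end{description}

\subsection{Techniques}\label{ssec:tech}

\paragraph*{Numerical Hilbert functions.} The upper bounds in~\cite{AP} count polynomials of degree $n$ that are linearly independent on the domain. For lower bounds we count those that remain independent at an exponentially small threshold $b^n$. The Gaussian kernel resolves degree $n$ at the smaller scale $n^{-n}$, so it sees this count for every fixed $b>0$. We must therefore show that on a transcendental set the count exceeds any given multiple of $n^k$, once $b$ is small enough.

\paragraph*{Amplification.} A set of dimension greater than $k-1$ has many small pieces on which all polynomials of degree $t$ in $k$ of the coordinates are numerically independent. This is a Remez inequality, and it gives about $t^k$ dimensions per piece. If the set obeys no equation of degree $m$ in $k+1$ coordinates, then about $m^{k+1}$ pieces can be told apart by Lagrange polynomials of degree $m$. Raising these to the power $O(t)$ decouples the pieces, so their contributions add. We get $m^{k+1}t^k$ dimensions in degree $n\approx mt$, which is $m\cdot n^k$. Hence a rank of $Dn^k$ forces an equation of degree $O(D)$.

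All constants in this argument are polynomial in the parameters, which yields the finite-precision theorem. The exact degree needs a second step, in which a resultant transfers information from the data to every sheet of the complex variety.

\subsection{Related work}\label{ssec:prev}

\paragraph*{Kernels on structured domains.} Besides~\cite{AP,ABRW}, upper bounds for smooth radial kernels appear in~\cite{Belkin}. Takhanov~\cite{Tak} defines an intrinsic dimension through the polynomial decay of kernel widths; it is zero for the Gaussian kernel. The \emph{exact} Hilbert function can be read from the ranks of moment matrices~\cite{PPL}, and it also controls kernel matrices of a fixed point set as the bandwidth tends to infinity~\cite{BU}. In both settings the threshold tends to zero while the degree stays fixed, so the difficulty described above does not arise. Methods for learning a variety from samples~\cite{BKSW,GMSS} start from the hypothesis that the variety exists. We know of no earlier result that deduces its existence from the $\eps$-rank of a fixed kernel.

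\paragraph*{Algebraicity criteria.} The closest precedents are in complex analysis. Sadullaev~\cite{Sad} showed that an analytic set is algebraic exactly when polynomials on it obey a Bernstein--Walsh inequality; see also Zeriahi~\cite{Zer}. Bos, Levenberg, Milman, and Taylor~\cite{BLMT} characterized algebraic submanifolds by tangential Markov inequalities. These results assume an analytic or smooth set and an inequality for \emph{every} polynomial, whereas we assume only a dimension count on an arbitrary set. The estimate in \S\ref{ssec:degree} is a form of the direct half of Sadullaev's theorem, for rough measures. For widths and entropy of spaces of analytic functions, see~\cite{BN,Ero}.

\paragraph*{Borrowed ideas.} Playing conditions at many points against the degree of an auxiliary polynomial is the mechanism of the Schneider--Lang method~\cite{Bom,Bost} and of multipoint Seshadri constants~\cite[Chapter 5]{Laz}. Those arguments use orders of vanishing along analytic or formal germs. Our amplification inequality is a substitute that needs no germs. Fekete points and powers of polynomials are also used in~\cite[\S4.1]{AP}, there to build norming sets. Remez inequalities on fractal and discrete sets are known~\cite{BB,Yom}; we prove the quantitative form that we need. The example in \S\ref{ssec:ex-smooth} is in the spirit of the smooth non-pluripolar curve of Diederich and Forn{\ae}ss~\cite{DF}.

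\subsection{Outline}

In \S\ref{sec:prelim} we collect background and reduce from kernels to polynomials. We prove the limiting result in \S\ref{sec:limit} and the finite-precision result in \S\ref{sec:finite}. Examples and sharpness are in \S\ref{sec:ex}, and open questions in \S\ref{sec:disc}. The appendix proves the Remez inequality.

\section{Preliminaries}\label{sec:prelim}

\underline{Notation.} Throughout, $1\leq k<d$ are integers and $s\in(k-1,k)$. We write $\|\cdot\|$ for the Euclidean norm and $\N$ for the positive integers. For a point $x$ we put $x'=(x_1,\dots,x_k)$, and for a measure $\mu$ we let $\mu'$ be its image under $x\mapsto x'$. A measure \emph{conditioned} on a set is its restriction, normalized to have mass $1$.

We write $\R_{\leq n}[x]$ for the polynomials of degree at most $n$, and $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$. This norm is submultiplicative. On the cube $[-1,1]^d$, a polynomial of degree at most $n$ satisfies
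\begin{equation}\label{eq:lip}
|P(x)|\leq\|P\|_1,\qquad |P(x)-P(y)|\leq n\|P\|_1\max_i|x_i-y_i|.
\end{equation}
Conversely, if $B\subset[-3,3]^j$ is an axis-parallel cube of side $\delta\leq1$, then every $P$ of degree at most $n$ in $j$ variables satisfies
\begin{equation}\label{eq:box}
\|P\|_1\leq (C/\delta)^n\max_B|P|,
\end{equation}
with $C$ depending only on $j$. This follows by expanding $P$ in the Chebyshev polynomials of $B$.

\subsection{Kernels}

\begin{assumption}\label{as:K}
$K(x,y)=\int\cos\langle\omega,x-y\rangle\, q(\omega)\,d\omega$ for an even probability density $q$ on $\R^d$, and there are $\gamma\geq1$ and $a\geq1$ such that
\[
q(\omega)\geq a^{-1}e^{-a\|\omega\|^\gamma}\quad\text{and}\quad\int e^{\|\omega\|^\gamma/a}q(\omega)\,d\omega\leq a.
\]
\end{assumption}

Gaussian kernels of any bandwidth satisfy this with $\gamma=2$. The Cauchy kernel $(1+\|x-y\|^2/2)^{-1}$ satisfies it with $\gamma=1$, as one sees from its density $q(\omega)=\int_0^\infty e^{-u}(2\pi u)^{-d/2}e^{-\|\omega\|^2/2u}\,du$. Rotations preserve the assumption and its constants, so we may choose any orthonormal coordinates.

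For a bandwidth $\sigma\geq1$, put
\[
K_\sigma(x,y)=K(x/\sigma,y/\sigma),\qquad \beta_n=\sigma^{-2}\,n^{-(2-2/\gamma)}.
\]
The error at degree $n$ is roughly $\beta_n^n$, so we let $n(\eps,\sigma)$ be the least $n\in\N$ with $\beta_n^n\leq\eps$. A sequence of pairs $(\eps,\sigma)$ is \emph{admissible} if $n=n(\eps,\sigma)\to\infty$ and $\beta_n\to0$ along it. For the Gaussian kernel, every sequence with $\sigma=1$ and $\eps\to0$ is admissible, and $n\sim L/\log L$. For the Cauchy kernel, admissibility means that $\sigma\to\infty$ and $n=\lceil L/\log\sigma^2\rceil\to\infty$.

For a probability measure $\mu$, let $N_\eps(K,\mu)$ be the number of eigenvalues greater than $\eps$ of the integral operator of $K$ on $L^2(\mu)$. If $\mu$ is uniform on a finite set, this operator is the kernel matrix divided by the number of points. If $\mu$ is supported on $\cX$, then
\begin{equation}\label{eq:N-rank}
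N_\eps(K,\mu)\leq\rank_\eps(K,\cX),
\end{equation}
because an error of uniform norm $\eps$ has operator norm at most $\eps$. (The features need not be measurable. Since $K$ is uniformly continuous, they can be made constant on the cells of a fine Borel partition at an arbitrarily small cost.)

\subsection{Algebraic geometry}\label{ssec:ag}

For $\cX\subset\R^d$, let $\Zar(\cX)\subset\C^d$ be the smallest complex algebraic set containing $\cX$. Its real points form the smallest real variety containing $\cX$, and we use the same dimension and degree for both. The Hilbert function $\HF_\cX(n)$ is the dimension of the space of restrictions of $\R_{\leq n}[x]$ to $\cX$. If $V=\Zar(\cX)$ has dimension $k$, then
\begin{equation}\label{eq:hilbert}
\HF_\cX(n)=\deg V\cdot n^k/k!+O(n^{k-1}).
\end{equation}

We also use generic projection~\cite[Lectures 7 and 18]{Har}. Let $V\subset\C^d$ be equidimensional of dimension $k$ and degree $D$. For a generic linear map $\C^d\to\C^{k+1}$, the image of $V$ is the zero set of a squarefree polynomial
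\begin{equation}\label{eq:F}
F(x',y)=y^D+(\text{terms of lower degree in }y),\qquad \deg F=D.
\end{equation}
Gram--Schmidt orthogonalization of the rows of the map preserves this form. So for almost every choice of orthonormal coordinates on $\R^d$, it holds for the map $x\mapsto(x',x_{k+1})$.

\subsection{Dimension and energy}\label{ssec:energy}

The \emph{energy of $\mu$ at resolution $h\geq0$} is
\[
I_{s,h}(\mu)=\iint\max(\|x-y\|,h)^{-s}\,d\mu(x)\,d\mu(y),\qquad I_s=I_{s,0}.
\]
A bound on $I_{s,h}(\mu)$ says that $\mu$ is at least $s$-dimensional at scales above $h$. The energy decreases as $h$ grows. Conditioning on a set of mass $p$ multiplies it by at most $p^{-2}$. We need two standard facts~\cite[Chapters 8 and 9]{Mat}.
\begin{itemize}
\item \underline{Frostman's lemma.} A Borel set of Hausdorff dimension greater than $k-1$ has a compact subset that supports a probability measure with $I_s<\infty$ for some $s\in(k-1,k)$.
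\item \underline{Projections.} In uniformly random orthonormal coordinates, $\E\|v'\|^{-s}=C_{d,k,s}\|v\|^{-s}$, where the constant is finite because $s<k$. Hence
\begin{equation}\label{eq:proj}
\E\, I_{s,h}(\mu')\leq C_{d,k,s}\,I_{s,h}(\mu).
\end{equation}
\end{itemize}
The hypothesis $s>k-1$ enters only through the next lemma, which is proved in Appendix~\ref{app:remez}.

\begin{lemma}[Remez inequality for rough measures]\label{lem:remez}
There is $C_1=C_1(k,s)\in\N$ with the following property. Let $t\in\N$ and $A\geq2$. Let $\nu$ be a probability measure on $\B^k$ with $I_{s,h}(\nu)\leq A$ for some $0\leq h\leq(At)^{-C_1}$. Then
\[
\|Q\|_{L^2(\nu)}\geq A^{-C_1t}\,\|Q\|_1\qquad\text{for all }Q\in\R_{\leq t}[x'].
\]
\end{lemma}

\subsection{From kernels to polynomials}

Define the \emph{numerical Hilbert function} of $\mu$ by
\[
\HF_\mu(n,\tau)=\max\big\{\dim U \;:\; U\subset\R_{\leq n}[x]\text{ a subspace},\ \|P\|_{L^2(\mu)}\geq\tau\|P\|_1\text{ for all }P\in U\big\}.
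\]
It is nondecreasing in $n$ and nonincreasing in $\tau$. It cannot increase when $\mu$ is replaced by its image under a coordinate projection.

Let $q_\sigma(\omega)=\sigma^dq(\sigma\omega)$, and let $\cH$ be $L^2(q_\sigma;\C)$, regarded as a real Hilbert space. The feature map $\Phi(x)=e^{i\langle\cdot,x\rangle}$ satisfies $K_\sigma(x,y)=\langle\Phi(x),\Phi(y)\rangle_\cH$. If $\Phi(\cX)$ is within distance $\sqrt\eps$ of an $r$-dimensional subspace, then projecting the features onto it shows that $\rank_\eps(K_\sigma,\cX)\leq r$.

\begin{prop}[Transfer]\label{prop:transfer}
Suppose $K$ satisfies Assumption~\ref{as:K}. There is $C_K\geq1$, depending only on $a,\gamma,d$, such that the following hold for all $n\in\N$, $\sigma\geq1$, $\tau>0$, compact $\cX\subset\B^d$, and probability measures $\mu$ on $\B^d$.
\begin{itemize}
\item[(i)] If $\eps\geq(C_K\beta_n)^n$, then $\Phi(\cX)$ is within $\sqrt\eps$ of a subspace of dimension at most $\HF_\cX(n)$. In particular, $\rank_\eps(K_\sigma,\cX)\leq\HF_\cX(n)$.
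\item[(ii)] If $\eps\leq\tau^2(\beta_n/C_K)^n$, then $N_\eps(K_\sigma,\mu)\geq\HF_\mu(n,\tau)$.
\end{itemize}
\end{prop}
\begin{proof}
Constants $C$ in this proof depend only on $a,\gamma,d$.

\underline{Proof of (i).} Let $\Phi_n(x)=\sum_{j<n}(i\langle\cdot,x\rangle)^j/j!$. This is a polynomial map of degree less than $n$, so $\Phi_n(\cX)$ spans a space of dimension at most $\HF_\cX(n)$. Assumption~\ref{as:K} gives $\int\|\omega\|^{2n}q\leq C^nn^{2n/\gamma}$. Hence for $x\in\B^d$,
\[
\|\Phi(x)-\Phi_n(x)\|_\cH^2\leq\frac{1}{\sigma^{2n}(n!)^2}\int\|\omega\|^{2n}q(\omega)\,d\omega\leq(C\beta_n)^n.
\]

\underline{Proof of (ii).} Put $\theta=\sqrt{\beta_n}\leq1$ and $w(x)=\prod_{j=1}^d\sinc(\theta x_j)^{n+1}$, where $\sinc u=(\sin u)/u$. Then $w\geq C^{-n}$ on $\B^d$. For a monomial $x^\kappa$ of degree at most $n$,
\[
x^\kappa w(x)=\theta^{-|\kappa|}\prod_j\sin(\theta x_j)^{\kappa_j}\sinc(\theta x_j)^{n+1-\kappa_j}.
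\]
So for $P\in\R_{\leq n}[x]$, the function $f=Pw$ satisfies $\|f\|^2_{L^2(\R^d)}\leq\theta^{-2n}(\pi/\theta)^d\|P\|_1^2$. Moreover, $f(x)=\int e^{i\langle\omega,x\rangle}\hat f(\omega)\,d\omega$, where $\hat f$ is supported in the cube $\max_j|\omega_j|\leq(n+1)\theta\leq2n^{1/\gamma}/\sigma$. On that cube, $q_\sigma\geq\sigma^dC^{-n}$.

The vector $v_P=\overline{\hat f}/q_\sigma$ depends linearly on $P$ and satisfies $\langle\Phi(x),v_P\rangle_\cH=P(x)w(x)$. By Plancherel's theorem and $\sigma\theta\geq1/n$,
\[
\|v_P\|_\cH^2\leq C^n\theta^{-2n}(\sigma\theta)^{-d}\|P\|_1^2\leq(C/\beta_n)^n\|P\|_1^2.
\]
The integral operator of $K_\sigma$ is $SS^*$, where $S:\cH\to L^2(\mu)$ maps $v$ to $\langle\Phi(\cdot),v\rangle_\cH$. Let $U$ attain $\HF_\mu(n,\tau)$. If $C_K$ is large enough, every nonzero $P\in U$ satisfies
\[
\|Sv_P\|_{L^2(\mu)}^2\geq C^{-n}\tau^2\|P\|_1^2>\eps\|v_P\|_\cH^2.
\]
By the min-max principle, $SS^*$ has at least $\dim U$ eigenvalues above $\eps$.
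\end{proof}

\section{Algebraic structure from low rank: limiting regime}\label{sec:limit}

In this section $K$ satisfies Assumption~\ref{as:K}. Limits of ranks and eigenvalue counts are taken along an arbitrary admissible sequence, with $n=n(\eps,\sigma)$.

\begin{theorem}[Low rank forces a variety]\label{thm:main}
Let $\cX\subset\B^d$ be compact, and suppose
\[
D:=\liminf\frac{\rank_\eps(K_\sigma,\cX)}{n^k/k!}<\infty.
\]
Then there is a variety $V$, either empty or equidimensional of dimension $k$ and degree at most $D$, such that $\dimH(\cX\setminus V)\leq k-1$. It can be taken to be the Zariski closure of a subset of $\cX$.
\end{theorem}

We deduce this from a statement about measures. Let $\Delta(\cX)$ be the degree of $\Zar(\cX)$ if that variety has dimension $k$, and $\infty$ otherwise.

\begin{theorem}[Eigenvalue dichotomy]\label{thm:weyl}
Let $\mu$ be a probability measure on $\B^d$ with $I_s(\mu)<\infty$ for some $s\in(k-1,k)$. Then
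\[
\lim\frac{N_\eps(K_\sigma,\mu)}{n^k/k!}=\Delta(\supp\mu).
\]
\end{theorem}

\begin{cor}[Rank dichotomy]\label{cor:dichotomy}
Let $\cX\subset\B^d$ be a nonempty compact set whose nonempty relatively open subsets all have Hausdorff dimension greater than $k-1$. For example, $\cX$ may be a topological $k$-manifold, with or without boundary. Then
\[
\lim\frac{\rank_\eps(K_\sigma,\cX)}{n^k/k!}=\Delta(\cX).
\]
\end{cor}

All three results rest on the following proposition, in which no kernel appears.

\begin{prop}[Growth of the numerical Hilbert function]\label{prop:growth}
Let $\mu$ be as in Theorem~\ref{thm:weyl}. Every irreducible component of $\Zar(\supp\mu)$ has dimension at least $k$. Moreover, in suitable orthonormal coordinates, for every finite $D\leq\Delta(\supp\mu)$ there is $b\in(0,1)$ such that
\[
\liminf_{n\to\infty}\frac{\HF_\mu(n,b^n)}{n^k/k!}\geq D.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
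Fix $\delta\in(0,1)$ and put $n_+=\lceil(1+\delta)n\rceil$. Since $\beta_n\to0$, eventually
\[
(C_K\beta_{n_+})^{n_+}\leq(C_K\beta_n)^{n_+}\leq\beta_n^n\leq\eps.
\]
Apply Proposition~\ref{prop:transfer}(i) and~\eqref{eq:hilbert}, and let $\delta\to0$. This gives, for every compact $\cX\subset\B^d$,
\begin{equation}\label{eq:upper}
\limsup\frac{\rank_\eps(K_\sigma,\cX)}{n^k/k!}\leq\Delta(\cX).
\end{equation}
Together with~\eqref{eq:N-rank}, this proves the upper bound.

For the lower bound, take $D$ and $b$ as in Proposition~\ref{prop:growth} and put $n_-=\lfloor(1-\delta)n\rfloor$. We have $\beta_{n_-}\geq\beta_{n-1}$ and $\beta_{n-1}\leq4\beta_n\to0$. So eventually
\[
b^{2n_-}(\beta_{n_-}/C_K)^{n_-}\geq\beta_{n-1}^{(1+\delta)n_-}\geq\beta_{n-1}^{n-1}>\eps.
\]
By Proposition~\ref{prop:transfer}(ii), $N_\eps(K_\sigma,\mu)\geq\HF_\mu(n_-,b^{n_-})\geq((1-\delta)^kD-o(1))\,n^k/k!$. Let $\delta\to0$ and $D\to\Delta(\supp\mu)$.
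\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\dimH\cX\leq k-1$, take $V$ empty. Otherwise consider all probability measures $\mu$ on $\cX$ with $I_s(\mu)<\infty$ for some $s\in(k-1,k)$. By Frostman's lemma there is at least one. By~\eqref{eq:N-rank}, Theorem~\ref{thm:weyl}, and Proposition~\ref{prop:growth}, each $\Zar(\supp\mu)$ is equidimensional of dimension $k$ and has degree at most $D$. Choose $\mu$ to maximize this degree, and put $V=\Zar(\supp\mu)$.

If $\dimH(\cX\setminus V)>k-1$, then there is another such measure $\nu$ on a compact subset of $\cX\setminus V$. The two supports are disjoint, so $(\mu+\nu)/2$ has finite energy for the smaller of the two exponents. The Zariski closure of its support is equidimensional of dimension $k$ and strictly contains $V$. It therefore has larger degree, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
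By~\eqref{eq:upper}, it suffices to show that the lower limit $D$ is at least $\Delta(\cX)$. Suppose $D<\infty$, and take $V$ from Theorem~\ref{thm:main}. The set $\cX\setminus V$ is relatively open and has dimension at most $k-1$, so it is empty. Thus $V=\Zar(\cX)$ and $\Delta(\cX)=\deg V\leq D$.
\end{proof}

It remains to prove Proposition~\ref{prop:growth}. We establish the amplification inequality in \S\ref{ssec:amp}, use it to control the dimension in \S\ref{ssec:dimension}, and recover the degree in \S\ref{ssec:degree}.

\subsection{Amplification}\label{ssec:amp}

\begin{prop}[An equation, or many independent polynomials]\label{prop:amp}
There is $C_2=C_2(k,s)\in\N$ with the following property. Let $m,t\in\N$, $H=\binom{m+k+1}{k+1}$, and $0<\tau\leq1/(4H)$. Let $\mu$ be a probability measure on $\B^{k+1}$ with $I_{s,h}(\mu')\leq1/\tau$ for some $0\leq h\leq(\tau/t)^{C_2}$. Then at least one of the following holds.
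\begin{itemize}
\item[(a)] Some polynomial $P$ of degree at most $m$ satisfies $\|P\|_1=1$ and $\mu\{|P|>\tau\}\leq\tau$.
\item[(b)] $\HF_\mu(C_2mt,\;\tau^{C_2t})\geq H\binom{t+k}{k}$.
\end{itemize}
\end{prop}

\begin{proof}
Put $p=(8k+11)C_1$ and $C_2=4p+2k+10$. Assume that (a) fails.

\underline{Heavy cubes.} Partition $[-1,1]^{k+1}$ into at most $\tau^{-4(k+1)}$ cubes of side at most $\tau^3$. Call a cube \emph{heavy} if its mass is at least $\tau^{4k+5}$. The other cubes have total mass at most $\tau$. Let $Y$ be the union of the closures of the heavy cubes. Since (a) fails,
\begin{equation}\label{eq:Y}
\max_Y|P|\geq\tau\|P\|_1\qquad\text{whenever }\deg P\leq m.
\end{equation}

\underline{Telling $H$ cubes apart.} The polynomials of degree at most $m$ on $\R^{k+1}$ form a space of dimension $H$. Choose Fekete points $z_1,\dots,z_H\in Y$, that is, points maximizing the absolute value of its Vandermonde determinant. The maximum is positive by~\eqref{eq:Y}. Let $\ell_1,\dots,\ell_H$ be the Lagrange polynomials, so that $\ell_i(z_j)=\delta_{ij}$. By Cramer's rule and maximality, $|\ell_i|\leq1$ on $Y$. Hence $\|\ell_i\|_1\leq1/\tau$.

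Let $B_j$ be a heavy cube whose closure contains $z_j$. By~\eqref{eq:lip} and $m\leq H\leq1/\tau$, we have $|\ell_i-\delta_{ij}|\leq m\tau^{-1}\tau^3\leq\tau$ on $B_j$. In particular,
\begin{equation}\label{eq:separate}
|\ell_j|\geq\tau^{1/2}\quad\text{and}\quad|\ell_i|\leq\tau\ \ (i\neq j)\qquad\text{on }B_j.
\end{equation}

\underline{Independence within a cube.} Let $\mu_j$ be $\mu$ conditioned on $B_j$. Then $I_{s,h}(\mu_j')\leq A:=\tau^{-(8k+11)}$, and $h\leq\tau^pt^{-C_1}=(At)^{-C_1}$. Lemma~\ref{lem:remez} gives
\begin{equation}\label{eq:local}
\|Q\|_{L^2(\mu_j')}\geq\tau^{pt}\|Q\|_1\qquad\text{for all }Q\in\R_{\leq t}[x'].
\end{equation}

\underline{Independence across cubes.} For $Q_1,\dots,Q_H\in\R_{\leq t}[x']$, define
\[
G(x)=\sum_{i=1}^H\ell_i(x)^{(2p+4)t}\,Q_i(x').
\]
Its degree is at most $((2p+4)m+1)t\leq C_2mt$. Suppose the $Q_i$ are not all zero, and normalize so that $\max_i\|Q_i\|_1=\|Q_j\|_1=1$. Then $\|G\|_1\leq H\tau^{-(2p+4)t}$. On $B_j$ the $j$-th term dominates: by~\eqref{eq:separate} and~\eqref{eq:local},
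\[
\|G\|_{L^2(\mu_j)}\geq\tau^{(p+2)t}\tau^{pt}-H\tau^{(2p+4)t}\geq\tfrac12\tau^{(2p+2)t}.
\]
In particular $G\neq0$, so the linear map $(Q_i)\mapsto G$ is injective. Its image has dimension $H\binom{t+k}{k}$. Since $B_j$ is heavy and $2H\leq1/\tau$,
\[
\frac{\|G\|_{L^2(\mu)}}{\|G\|_1}\geq\frac{\tau^{(4k+5)/2}\,\tau^{(4p+6)t}}{2H}\geq\tau^{C_2t}.
\]
This proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:growth}: the dimension}\label{ssec:dimension}

Let $V=\Zar(\supp\mu)$. By~\eqref{eq:proj}, almost every choice of orthonormal coordinates has $I_s(\mu')<\infty$. Fix such coordinates. Applying Lemma~\ref{lem:remez} to conditioned measures shows that no nonzero polynomial in $x'$ vanishes on a set of positive $\mu'$-measure. Taking real and imaginary parts extends this to complex coefficients.

Every irreducible component $W$ of $V$ has $\mu(W)>0$. Otherwise the union of the other components would be a closed set of full measure, and so would contain $\supp\mu$. It follows that $x_1,\dots,x_k$ are algebraically independent on $W$. Thus $\dim W\geq k$.

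Suppose now that $\dim V>k$. Then for some $j>k$, the coordinates $x_1,\dots,x_k,x_j$ are algebraically independent on some component. Let $\nu$ be the image of $\mu$ under $x\mapsto(x',x_j)$. No nonzero polynomial vanishes $\nu$-almost everywhere.

Fix $m$. By compactness, $\|P\|_{L^2(\nu)}$ is bounded away from zero over all $P$ of degree at most $m$ with $\|P\|_1=1$. Alternative (a) of Proposition~\ref{prop:amp} would give $\|P\|^2_{L^2(\nu)}\leq\tau^2+\tau$, so it fails once $\tau$ is small. Fix such a $\tau$, also small enough that the hypotheses of that proposition hold with $h=0$. Then (b) holds for every $t$. Taking $t=\lfloor n/(C_2m)\rfloor$ gives
\[
\liminf_{n\to\infty}\frac{\HF_\mu(n,\tau^n)}{n^k/k!}\geq\frac{1}{(C_2m)^k}\binom{m+k+1}{k+1}\geq\frac{m}{C_2^k\,(k+1)!}.
\]
Since $m$ is arbitrary, this proves the proposition when $\dim V>k$.

\subsection{Proof of Proposition~\ref{prop:growth}: the degree}\label{ssec:degree}

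In the remaining case, $V$ is equidimensional of dimension $k$. Let $D=\deg V$. Choose the coordinates so that also~\eqref{eq:F} holds with $y=x_{k+1}$, and replace $\mu$ by its image in $\R^{k+1}$. Factor $F=F_1\cdots F_r$ into irreducible polynomials over $\C$, each monic in $y$. Each hypersurface $\{F_i=0\}$ contains the image of a component of $V$, so it has positive mass.

Let $U_n$ be the space of real polynomials $P(x',y)$ of total degree at most $n$ and of degree less than $D$ in $y$. Then $\dim U_n\sim Dn^k/k!$. It suffices to find $b>0$ with $\|P\|_{L^2(\mu)}\geq b^n\|P\|_1$ for all $n\in\N$ and $P\in U_n$. If there is none, then there are $P_l\in U_{n_l}$ with
\begin{equation}\label{eq:contra}
\|P_l\|_1=1,\qquad\|P_l\|_{L^2(\mu)}^{1/n_l}\to0.
\end{equation}
Below, $c$ and $C$ are positive constants independent of $l$.

\underline{The polynomials are not small on some component.} Let $W_i$ be the set of complex zeros of $F_i$ at which the discriminant of $F$ in $y$ does not vanish. It is a complex manifold, and it is connected because $F_i$ is irreducible. The functions $u_l=n_l^{-1}\log|P_l|$ are plurisubharmonic on $W_i$, or identically $-\infty$. They are locally bounded above, uniformly in $l$, because $\|P_l\|_1=1$. Such a sequence either tends to $-\infty$ uniformly on compact sets or has a subsequence that converges in $L^1_{\mathrm{loc}}$. This is~\cite[Theorem 3.2.12]{Hor}, which passes from domains to connected manifolds by chaining charts.

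Fix a small closed polydisc $\Omega$ with real center, inside the unit polydisc of $\C^k$, on which the discriminant has no zeros. Near $\Omega$, the roots $y_1(x'),\dots,y_D(x')$ of $F$ are holomorphic and distinct. Suppose the first alternative held on every $W_i$. Then $\max_\Omega|P_l(x',y_j(x'))|^{1/n_l}\to0$ for every $j$. Inverting the Vandermonde matrix of the roots gives the same conclusion for each coefficient of $P_l$ as a polynomial in $y$. By~\eqref{eq:box}, $\|P_l\|_1^{1/n_l}\to0$, which is false. So after passing to a subsequence, $u_l$ converges in $L^1_{\mathrm{loc}}(W_i)$ for some $i$.

\underline{Hence they are not small on the data.} Consider the resultant
\[
R_l(x')=\prod_{y\,:\,F_i(x',y)=0}P_l(x',y),
\]
with roots counted by multiplicity. It is a polynomial in $x'$. By~\eqref{eq:F}, the roots satisfy $|y|\leq C(1+\|x'\|)$, so $\deg R_l\leq Dn_l$. The integral of $n_l^{-1}\log|R_l|$ over $\Omega$ is a sum of integrals of $u_l$ over compact pieces of $W_i$, so it stays bounded. Therefore $\|R_l\|_1\geq\max_\Omega|R_l|\geq c^{n_l}$.

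Let $\nu$ be $\mu$ conditioned on $\{F_i=0\}$. Then $I_s(\nu')<\infty$. Applying Lemma~\ref{lem:remez} to the real and imaginary parts of $R_l$ gives $\|R_l\|_{L^2(\nu')}\geq c^{n_l}$. At a point $(x',y)\in\supp\nu$, one factor of $R_l(x')$ is $P_l(x',y)$, and the product of the others is at most $C^{n_l}$ in absolute value. Hence $\|P_l\|_{L^2(\nu)}\geq c^{n_l}$, contradicting~\eqref{eq:contra}. This completes the proof of Proposition~\ref{prop:growth}.\qed

\section{Algebraic structure from low rank: finite-precision regime}\label{sec:finite}

Theorem~\ref{thm:main} says nothing about a finite dataset or a single accuracy. The next theorem covers both. Its exponents and degree bound do not depend on the ambient dimension.

\begin{theorem}[Low rank forces proximity to a variety]\label{thm:finite}
There is $C=C(k,s)$ with the following property. Suppose $K$ satisfies Assumption~\ref{as:K}, let $A\geq1$, and let $\eta>0$ be sufficiently small in terms of $K,d,k,s,A$. Let $D,n\in\N$ and $\sigma\geq1$ satisfy $n\geq CD$ and $\beta_n\leq\eta^C$. Let $\mu$ be a probability measure on $\B^d$ such that
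\begin{itemize}
\item \underline{Spread.} $I_{s,h}(\mu)\leq A$ at resolution $h=(\eta^D/n)^C$.
\item \underline{Low rank.} $N_\eps(K_\sigma,\mu)\leq Dn^k$ at accuracy $\eps=\beta_n^n$.
\end{itemize}
Then there is a real variety $V\subset\R^d$ of dimension at most $k$, defined by $d-k$ equations of degree at most $CD$, such that
\[
\mu\{x:\dist(x,V)>\eta\}\leq\eta.
\]
\end{theorem}

By~\eqref{eq:N-rank}, the second hypothesis holds whenever the $\eps$-rank over the support is at most $Dn^k$. For the Gaussian kernel with $\sigma=1$ and $n$ large, one can take $\eps=n^{-n}$, $\eta=n^{-1/C}$, and $h=n^{-D-C}$.

\begin{remark}[Point clouds]
If $\mu$ is the empirical measure of $M$ independent samples from $\mu_0$, then $\E\,I_{s,h}(\mu)\leq I_s(\mu_0)+h^{-s}/M$. So when $I_s(\mu_0)<\infty$, a sample of size $h^{-s}$ is spread with high probability, for a large enough constant $A$. For fixed $D$ this size is polynomial in $n/\eta$. Some hypothesis of this kind is needed, since any $Dn^k$ points have rank at most $Dn^k$.
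\end{remark}

\subsection{Proof of Theorem~\ref{thm:finite}}

\paragraph*{Parameters.} By~\eqref{eq:proj}, and since $\eta$ is small, we can choose orthonormal coordinates in which $I_{s,h}(\mu')\leq1/\eta$. Put
\[
C_3=2\,k!\,(k+1)!\,(2C_2)^k,\qquad C_4=10C_1+10,\qquad C=C_2C_3C_4,
\]
\[
m=C_3D,\qquad t=\Big\lfloor\frac{n}{2C_2m}\Big\rfloor,\qquad\tau=\eta^{C_4m},\qquad n_0=C_2mt.
\]
Since $n\geq CD$, we have $t\geq1$ and $m\leq n_0\leq n/2$. Also $H=\binom{m+k+1}{k+1}\leq(k+2)^m$, so $\tau\leq1/(4H)$ when $\eta\leq1/(4k+8)$. Finally, $h\leq(\tau/t)^{C_2}$ and $h\leq(\eta^{-5}m)^{-C_1}$.

\paragraph*{Step 1: Approximate equations.} Fix $j>k$ and apply Proposition~\ref{prop:amp} to the image of $\mu$ under $x\mapsto(x',x_j)$. Suppose (b) holds. Then
\[
\HF_\mu(n_0,\eta^{C_4n_0})\geq\frac{m^{k+1}}{(k+1)!}\cdot\frac{(t+1)^k}{k!}\geq\frac{m\,n^k}{k!\,(k+1)!\,(2C_2)^k}=2Dn^k.
\]
For $\eta\leq1/C_K$ we have $\beta_n\leq\eta^C\leq\eta^{2C_4}/C_K$. Since $\beta_{n_0}\geq\beta_n$,
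\[
\eta^{2C_4n_0}(\beta_{n_0}/C_K)^{n_0}\geq\beta_n^{2n_0}\geq\eps.
\]
Proposition~\ref{prop:transfer}(ii) now gives $N_\eps(K_\sigma,\mu)\geq2Dn^k$, contrary to hypothesis. So (a) holds: there is a polynomial $P_j(x',y)$ of degree at most $m$ with
\begin{equation}\label{eq:Pj}
\|P_j\|_1=1,\qquad\mu\{|P_j(x',x_j)|>\tau\}\leq\tau.
\end{equation}

\paragraph*{Step 2: The equations are nondegenerate at most points.} Regard $P_j$ as a polynomial in $y$. One of its coefficients, say $c_j(x')$, has $\|c_j\|_1\geq1/(m+1)\geq\eta^m$. We claim that
\begin{equation}\label{eq:cj}
\mu\{|c_j(x')|\leq\sqrt\tau\}\leq\eta^2.
\end{equation}
Otherwise $\mu'$ conditioned on this set has energy at most $\eta^{-5}$ at resolution $h$. Lemma~\ref{lem:remez} then gives $\sqrt\tau\geq\eta^{5C_1m}\eta^m$. This is false, because $\sqrt\tau=\eta^{(5C_1+5)m}$.

\paragraph*{Step 3: From small values to nearby real zeros.} Put $\tilde P_j=P_j+\tau y^{m+1}$ and
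\[
V=\{x\in\R^d\;:\;\tilde P_j(x',x_j)^2=4\tau^2\text{ for }j=k+1,\dots,d\}.
\]
These equations have degree $2m+2\leq CD$. The $j$-th one has a nonzero constant leading coefficient in $x_j$. So the map $x\mapsto x'$ has finite fibers on $V$, and $\dim V\leq k$.

Let $x\in\B^d$ avoid the exceptional sets in~\eqref{eq:Pj} and~\eqref{eq:cj} for every $j$. Then $|\tilde P_j(x',x_j)|\leq2\tau$. On the other hand, the univariate polynomial $\tilde P_j(x',\cdot)$ has degree $m+1$ and a coefficient exceeding $\sqrt\tau$ in absolute value. By~\eqref{eq:box}, for small $\eta$,
\[
\max_{y\in[x_j,\,x_j+\eta^2]}|\tilde P_j(x',y)|\geq\eta^{3(m+1)}\sqrt\tau\geq\eta^{6m}\sqrt\tau>2\tau,
\]
where the last step uses $\sqrt\tau\leq\eta^{10m}$. By continuity, some $y_j$ in this interval has $|\tilde P_j(x',y_j)|=2\tau$. The point $(x',y_{k+1},\dots,y_d)$ lies on $V$, and its distance from $x$ is at most $\sqrt d\,\eta^2\leq\eta$. The exceptional sets have total mass at most $d(\tau+\eta^2)\leq\eta$.\qed

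\section{Examples}\label{sec:ex}

In this section $K(x,y)=e^{-\|x-y\|^2/2}$ and $\sigma=1$, so $n\sim L/\log L$. Table~\ref{tab:ex} lists some consequences of Corollary~\ref{cor:dichotomy}. A circular arc asymptotically costs twice as much as a segment, however short the arc is. An arc of a helix costs unboundedly more than either. The Koch curve costs as much as a solid disc.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Domain} & \textbf{Hausdorff dim} & \textbf{Rank} \\ \hline
segment & $1$ & $\sim n$ \\ \hline
middle-thirds Cantor set & $\log2/\log3$ & $\sim n$ \\ \hline
circular arc & $1$ & $\sim2n$ \\ \hline
arc of a helix & $1$ & $\omega(n)$ \\ \hline
Koch curve in a plane of $\R^3$ & $\log4/\log3$ & $\sim n^2/2$ \\ \hline
$k$-sparse vectors in $\B^d$ & $k$ & $\sim\binom dk n^k/k!$ \\ \hline
$\mathrm{SO}(3)$ & $3$ & $\sim4n^3/3$ \\ \hline
\end{tabular}
\caption{The $\eps$-rank of the Gaussian kernel over several domains, scaled into the unit ball. The degrees in the last two rows are computed in~\cite[\S5]{AP}.}
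\label{tab:ex}
\end{table}

\subsection{Analytic manifolds}\label{ssec:ex-analytic}

These examples show that Theorem~\ref{thm:main} cannot be improved.

\begin{lemma}[Entire parameterizations]\label{lem:entire}
Let $\varphi:\C^j\to\C^d$ be entire, with $\varphi(\B^j)\subset\B^d$. Let $L,R\geq2$, and suppose $\|\varphi(z)\|\leq\sqrt L$ whenever $\|z\|\leq R$. Then $\Phi(\varphi(\B^j))$ is within $\sqrt\eps$ of a subspace of dimension at most $\lceil2L/\log R\rceil^j$.
\end{lemma}
\begin{proof}
The feature map extends to an entire map on $\C^d$ with $\|\Phi(z)\|_\cH=e^{\|\mathrm{Im}\,z\|^2}$. Thus $\Phi\circ\varphi$ has norm at most $e^L$ on the complex ball of radius $R$. Put $p=\lceil2L/\log R\rceil$. By Cauchy's estimate, the Taylor terms of degree at least $p$ contribute at most $2e^LR^{-p}\leq e^{-L/2}$ on $\B^j$. There are at most $p^j$ remaining coefficients.
\end{proof}

\begin{prop}[Sharpness]\label{prop:sharp}
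\leavevmode
\begin{itemize}
\item \underline{Rate.} For every function $\psi(L)\to\infty$, there is a transcendental analytic arc $\cX\subset\B^2$ with $\rank_\eps(K,\cX)\leq\psi(L)\,L/\log L$ for all large $L$.
\item \underline{Exceptional set.} For $2\leq k<d$, there is a compact $\cX\subset\B^d$ with $\rank_\eps(K,\cX)\sim n^k/k!$ such that $\dimH(\cX\setminus V)\geq k-1$ for every real variety $V\neq\R^d$.
\end{itemize}
\end{prop}
\begin{proof}
For the first claim, we may assume that $12\leq\psi(L)\leq\sqrt{\log L}$ for $L\geq L_0$. Put $R(L)=L^{3/\psi(L)}$, so that $2\leq R(L)\leq L^{1/4}$. For each $i$, the ratio $R(L)^i/\sqrt L$ is bounded on $[L_0,\infty)$. So we can choose $0<a_i\leq2^{-i-1}$ with $a_iR(L)^i\leq2^{-i-1}\sqrt L$ for all $L\geq L_0$. The function $f(z)=\sum_{i\geq1}a_iz^i$ is entire and is not a polynomial, so it is transcendental. Apply Lemma~\ref{lem:entire} to $\varphi(z)=(z/2,f(z))$ with $R=R(L)$.

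For the second claim, take real numbers $\lambda_k,\dots,\lambda_d$ that are linearly independent over the rationals. For small $c>0$ put
\[
\varphi(u)=c\,(u_1,\dots,u_{k-1},e^{\lambda_ku_1},\dots,e^{\lambda_du_1}),\qquad\cX=(\B^k\times\{0\})\cup\varphi(\B^{k-1}).
\]
The coordinates of $\varphi$ are algebraically independent. Hence every proper variety misses a nonempty open piece of $\varphi(\B^{k-1})$. By Lemma~\ref{lem:entire} with $R=2$, this manifold adds only $O(L^{k-1})=o(n^k)$ dimensions to the subspace that Proposition~\ref{prop:transfer}(i) provides for the flat ball. The matching lower bound is Corollary~\ref{cor:dichotomy} for the flat ball.
\end{proof}

\subsection{Smooth manifolds}\label{ssec:ex-smooth}

Without quantitative bounds on derivatives, being a low-dimensional manifold does not even lower the exponent of $L$.

\begin{prop}[A smooth curve of nearly full rank]\label{prop:smooth}
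There is a $C^\infty$ function $f:[0,\frac12]\to\R^{d-1}$ whose graph $\cX\subset\B^d$ satisfies $\rank_\eps(K,\cX)=\Omega(L/\log^2L)^d$.
\end{prop}
\begin{proof}
Constants $C$ in this proof depend only on $d$. For each large $j$, put $m=2^j$ and map the grid $\{0,\dots,m\}^d$ into $\R^d$ by the affine map
\[
T_j(g)=\Big(2^{-j}\Big(1+\sum_{i=1}^d\frac{g_i}{(m+1)^i}\Big),\;2^{-j^2}g_2,\;\dots,\;2^{-j^2}g_d\Big).
\]
The first coordinate of each image point lies in $[2^{-j},2^{1-j})$. It differs by at least $2^{-Cj}$ from the first coordinate of every other point of every grid. The remaining coordinates are at most $2^{j-j^2}$. Interpolate all these points by a sum $f$ of rescaled copies of one bump function, with disjoint supports of width $2^{-Cj}$. The heights decay faster than every power of the widths, so $f$ is $C^\infty$, including at $0$.

Let $\mu_j$ be uniform on the $j$-th image grid, and let $\deg P\leq m$. Tensor-product Lagrange interpolation gives $\|P\circ T_j\|_1\leq m^{Cm}\|P\|_{L^2(\mu_j)}$. The coefficients of $T_j^{-1}$ are at most $2^{Cj^2}$, so $\|P\|_1\leq2^{Cj^2m}\|P\|_{L^2(\mu_j)}$. By Proposition~\ref{prop:transfer}(ii) and~\eqref{eq:N-rank}, the rank is at least $\binom{m+d}{d}$ whenever $L\geq Cj^22^j$. Take the largest such $j$.
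\end{proof}

\section{Discussion}\label{sec:disc}

We close with three questions that our methods leave open.

\paragraph*{The exact degree at finite precision?} Theorem~\ref{thm:main} recovers the degree exactly. Theorem~\ref{thm:finite} bounds the degree of each equation by $O(D)$, which allows the variety to have degree $O(D)^{d-k}$. Can the data always be placed near a variety of degree $O(D)$? Can the required resolution be made polynomial in $D$?

\paragraph*{Kernels with complex singularities at a fixed bandwidth?} For the Cauchy kernel at one bandwidth, the optimal order $L^k$ is attained by analytic manifolds as well as by varieties. Which sets attain it? Our argument needs thresholds $b^n$ with $b$ arbitrarily small, and a single such kernel does not see them all.

\paragraph*{Testing for algebraic structure?} Our results show that the eigenvalues of a kernel matrix can certify that data are close to a variety, before any equation has been fitted. The constants we obtain are far too large for this to be a practical test. It would be useful to know how many digits of precision such a test really needs.

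\appendix

\section{The Remez inequality for rough measures}\label{app:remez}

Here we prove Lemma~\ref{lem:remez}. We use the inequality of Brudnyi and Ganzburg~\cite{BG}: if $E$ is a measurable subset of a convex body $B\subset\R^k$ and $\deg Q\leq t$, then
\begin{equation}\label{eq:BG}
\sup_B|Q|\leq\big(4k\operatorname{vol}B/\operatorname{vol}E\big)^t\sup_E|Q|.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:remez}]
Constants $C$ and $C_0$ depend only on $k$ and $s$. Put $\alpha=s-(k-1)\in(0,1)$. We may assume that $\|Q\|_1=1$.

It suffices to show that, if $C_0$ is large and $h\leq(At)^{-C_0}$, then
\begin{equation}\label{eq:sup}
M:=\max_{\supp\nu}|Q|\geq A^{-Ct}.
\end{equation}
Indeed, the closed set $\{|Q|\leq2\|Q\|_{L^2(\nu)}\}$ has mass at least $3/4$. Conditioning on it gives a measure of energy at most $A^2$, and~\eqref{eq:sup} for that measure gives the lemma. Since the energy decreases in $h$, we may take $h=(At)^{-C_0}$.

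\underline{Smoothing.} Let $g$ be the density of the convolution of $\nu$ with the uniform distribution on the ball of radius $h$. It is supported in $2\B^k$. Because $s<k$, smoothing both variables turns $\|x-y\|^{-s}$ into at most $C\max(\|x-y\|,h)^{-s}$. Hence $I_s(g)\leq CA$. Also,
\[
\|g\|_{L^2}^2\leq Ch^{-k}\,(\nu\times\nu)\{\|x-y\|\leq2h\}\leq CAh^{s-k}.
\]

Call a point $y$ \emph{stable} if $|\partial_iR(y)|\leq|R(y)|/(4kh)$ for every $i$ and every partial derivative $R=\partial^\kappa Q$, including $Q$ itself. Fix $i$, $R$, and a line parallel to the $i$-th axis. If $R$ vanishes identically on the line, the inequality holds there. Otherwise it can fail only within distance $4kht$ of one of the at most $t$ complex roots of the restriction of $R$. So the unstable points of $2\B^k$ have volume at most $Ct^{k+2}h$. By Cauchy--Schwarz, their $g$-mass is at most $(CAt^{k+2}h^\alpha)^{1/2}$, which is at most $1/4$ if $C_0$ is large.

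At a stable point, $|\partial^\kappa Q(y)|\leq(4kh)^{-|\kappa|}|Q(y)|$ for all $\kappa$. Taylor's formula then gives $|Q(x)-Q(y)|\leq(e^{1/4}-1)|Q(y)|$ whenever $\|x-y\|\leq h$. Therefore
\begin{equation}\label{eq:stable}
|Q(y)|\leq2M\qquad\text{if $y$ is stable and }g(y)>0.
\end{equation}

\underline{Choosing a line.} Draw $y$ from $g$ and, independently, a uniform unit vector $\theta$. In polar coordinates, the expectation of $\int_\R|u|^{-\alpha}g(y+u\theta)\,du$ is a constant multiple of $I_s(g)$. So with probability at least $3/4$,
\begin{equation}\label{eq:potential}
\int_\R|u|^{-\alpha}g(y+u\theta)\,du\leq CA.
\end{equation}
By~\eqref{eq:box}, the maximum of $|Q|$ on the unit ball around $y$ is at least $C^{-t}$. By~\eqref{eq:BG}, the same holds, with a larger $C$, on any cone with apex $y$ that fills a quarter of this ball. So with probability at least $3/4$,
\begin{equation}\label{eq:large}
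\max_{|u|\leq1}|Q(y+u\theta)|\geq C^{-t}.
\end{equation}

Let $E_\theta$ be the set of stable $y$ with $g(y)>0$ that satisfy~\eqref{eq:potential} and~\eqref{eq:large}. By the three probability bounds, some $\theta$ has $\int_{E_\theta}g\geq1/4$. By Fubini's theorem, the integral of $g\mathbf 1_{E_\theta}$ along some line parallel to $\theta$ is at least $1/C$. Write this line as $y_0+u\theta$ with $y_0\in E_\theta$. Let $\lambda$ be the probability measure on $[-4,4]$ with density proportional to $(g\mathbf 1_{E_\theta})(y_0+u\theta)$. Any interval $J$ of positive $\lambda$-measure corresponds to a segment that meets $E_\theta$. Applying~\eqref{eq:potential} at such a point gives
\[
\lambda(J)\leq CA|J|^\alpha.
\]

\underline{The estimate on the line.} We claim that for every $z\in\C$,
\begin{equation}\label{eq:logpot}
\int\log|u-z|\,d\lambda(u)\geq\log(1+|z|)-C\log A.
\end{equation}
If $|z|\geq9$, this holds because $|u-z|\geq(1+|z|)/2$. If $|z|<9$, it holds because
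\[
\int\log^+\frac1{|u-z|}\,d\lambda(u)\leq\int_0^\infty\min(1,CAe^{-\alpha v})\,dv\leq C\log A.
\]
Now factor $Q(y_0+u\theta)=c\prod_j(u-z_j)$, with at most $t$ factors. By~\eqref{eq:large}, $|c|\prod_j(1+|z_j|)\geq C^{-t}$. Using~\eqref{eq:stable} and summing~\eqref{eq:logpot} over the roots,
\[
\log(2M)\geq\int\log|Q(y_0+u\theta)|\,d\lambda(u)\geq-Ct\log A.
\]
This proves~\eqref{eq:sup}.
\end{proof}

\end{document}
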